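\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\half}{\tfrac12}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Brown measure of non-Hermitian sums of liberated operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Brown measure of $X=p+iq$, where $p$ and $q$ are bounded, non-scalar Hermitian operators and $q=u_tq_0u_t^*$ for some $t>0$ and a free unitary Brownian motion $u$ free from $\{p,q_0\}$. The joint law of $p$ and $q_0$ is arbitrary, so $p$ and $q$ need not be free. The atoms depend only on the laws of $p$ and $q$. If one of the two spectra has at least $3$ points, the rest of the measure has a real-analytic density on an open set, and a single $4\times4$ matrix equation gives both the set and the density. If both spectra have $2$ points, the measure lies on a hyperbola, and for free $p,q$ we recover a formula of Zhou.
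\end{abstract}

\maketitle

\section{Introduction}

Throughout, $(\cA,\tau)$ is a von Neumann algebra equipped with a faithful normal tracial state. Brown \cite{Brown} attached to every $X\in\cA$ a probability measure on its spectrum, which plays the role of the eigenvalue distribution. Every $X$ can be written as $p+iq$ with $p,q$ Hermitian, and one would like to describe its Brown measure in terms of this pair.

Explicit computations in free probability go back to \cite{HL} and \cite{BianeLehner}. For freely independent $p$ and $q$, an algorithm for a regularized Brown measure of $p+iq$ is given in \cite{BSS}. The measure itself was found by Hall and Ho \cite{HH} for semicircular $q$, and was studied by Lehner, Nica, Szpojankowski and Zhong \cite{LNSZ} for free Poisson $q$, under conditions on the law of $p$. Zhou \cite[Theorem 6.1]{Zhou} computed it when $p$ and $q$ are free and have $2$ atoms each, and found that it lies on a hyperbola. Heuristics for more atoms are discussed in \cite{Zhou2}.

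In this paper we extend Zhou's theorem in two ways. The laws of $p$ and $q$ may be any compactly supported laws other than point masses. Moreover, freeness is replaced by the weaker assumption that $(p,q)$ is \emph{liberated}: it arises from an arbitrary Hermitian pair $(p,q_0)$ by running Voiculescu's liberation process \cite{Voiculescu} for a time $t>0$, however short. Free pairs are liberated, and so are the $t$-free pairs of Benaych-Georges and L\'evy \cite{BL} for $t>0$. After enlarging the algebra, every Hermitian pair is a norm limit of liberated pairs.

For such pairs, Theorem \ref{thm:main} says that the Brown measure gives mass
\[
\max\bigl(0,\ \mu_p(\{x\})+\mu_q(\{y\})-1\bigr)
\]
to each point $x+iy$, in analogy with the rule of \cite{BV} for free convolution. If one of the spectra has at least $3$ points, the rest of the measure is absolutely continuous. It is carried by the open set $\Omega$ on which an unregularized equation for a matrix $M\in M_4(\C)$ has an admissible solution. That solution is unique, and the density $\pi^{-1}\partial_{\bar z}M_{12}$ is real-analytic and almost everywhere positive on $\Omega$. In particular, $\partial\Omega$ carries no mass apart from the atoms; a statement of this kind is conjectured for free Poisson $q$ in \cite[Remark 1.14]{LNSZ}. In this generality the density is given by a finite system of equations, not in closed form.

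Our main tool is a $4\times4$ idempotent over $\cA$ whose range depends only on $q$ and whose kernel depends only on $p$ and the spectral parameters. It takes the place of the two-projection model used in \cite{Zhou}. Under liberation its expectation satisfies a closed equation of Burgers type.

Several ingredients have precedents. Characteristics of such equations were used for Brown measures in \cite{DHK,HH}, and for the liberation of two projections by Collins and Kemp \cite{CK} and Hamdi \cite{Hamdi}. The case of $2$ atoms in our theorem essentially follows from \cite{Hamdi} and \cite[Proposition 4.3]{Zhou}; we include a short derivation for completeness. Analyzing a linearized Dyson equation modulo one neutral direction is a strategy from \cite{AEK}. Lemma \ref{lem:circle} and Proposition \ref{prop:positive} are in the spirit of the no-intertwiner condition and the harmonicity criterion for semicircular pencils in \cite{CKMYZ}.

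Section \ref{sec:prelim} collects background, and Section \ref{sec:notation} introduces the equation and outlines the computation. Section \ref{sec:equation} derives the regularized equation (Proposition \ref{prop:flow}). Section \ref{sec:atoms} finds the atoms (Proposition \ref{prop:atoms}), and Section \ref{sec:density} finds the rest of the measure. Section \ref{sec:main} assembles the main theorem and draws two consequences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Brown measure}
For $X\in\cA$, $z\in\C$ and $\epsilon>0$, put $Y=z-X$ and
\begin{equation}
\begin{aligned}
U(z,\epsilon)&=\half\tau\bigl(\log(Y^*Y+\epsilon^2)\bigr),\\
G(z,\epsilon)&=2\partial_zU=\tau\bigl(Y^*(YY^*+\epsilon^2)^{-1}\bigr),\\
v(z,\epsilon)&=\partial_\epsilon U=\epsilon\,\tau\bigl((Y^*Y+\epsilon^2)^{-1}\bigr).
\end{aligned}
\end{equation}
As $\epsilon\downarrow0$, $U(z,\epsilon)$ decreases to a subharmonic function $U(z,0)$, the logarithm of the Fuglede--Kadison determinant of $z-X$.

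\begin{definition}
The \textbf{Brown measure} of $X$ is $\mu=\frac1{2\pi}\nabla^2U(\cdot,0)$.
\end{definition}

One has $U(z,0)=\int\log|z-\zeta|\,d\mu(\zeta)$, and the positive measures $\pi^{-1}\partial_{\bar z}G(z,\epsilon)\,d^2z$ converge weakly to $\mu$. See \cite{Brown} and \cite[Chapter 11]{MS}.

\subsection{Liberated pairs}
A free unitary Brownian motion $(u_s)_{s\ge0}$ is a family of unitaries with $u_0=1$ and stationary, freely independent increments $u_{s+h}u_s^*$, whose laws were computed by Biane \cite{Biane1,Biane2}. We need only the following facts from those papers:
\begin{equation}\label{eq:biane}
\tau(u_h)=e^{-h/2},\qquad \tau(u_h^2)=(1-h)e^{-h},\qquad \norm{u_h-1}=O(\sqrt h),
\end{equation}
and $u_s$ converges in law to a Haar unitary as $s\to\infty$.

\begin{definition}
Let $t>0$. A Hermitian pair is \textbf{$t$-liberated} if it has the joint law of $(p,u_tq_0u_t^*)$, where $p,q_0$ are Hermitian and $(u_s)$ is a free unitary Brownian motion free from $\{p,q_0\}$.
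\end{definition}

Since the Brown measure of $p+iq$ depends only on the joint law, we always take $q=u_tq_0u_t^*$. If $p$ and $q_0$ are free, then $p$ is free from $\{q_0,u_t\}$. Hence a free pair is $t$-liberated for every $t$. In general,
\[
\tau(pq)-\tau(p)\tau(q)=e^{-t}\bigl(\tau(pq_0)-\tau(p)\tau(q_0)\bigr),\qquad \norm{q-q_0}=O(\sqrt t).
\]
So liberated pairs need not be free, and they approximate any given pair.

\subsection{Operators with $2$ atoms}\label{sub:two}
Suppose that
\begin{equation}\label{eq:two}
\mu_p=a\delta_\alpha+(1-a)\delta_{\alpha'},\qquad \mu_q=b\delta_\beta+(1-b)\delta_{\beta'},
\end{equation}
where $a,b\in(0,1)$, $\alpha\ne\alpha'$ and $\beta\ne\beta'$. Put $p'=\chi_{\{\alpha'\}}(p)$ and $q'=\chi_{\{\beta'\}}(q)$. Let $\nu$ be the measure on $(0,\pi/2)$ whose image under $\theta\mapsto1+\cos\theta$ is twice the restriction of $\mu_{p'+q'}$ to $(1,2)$. The sum of two rank one projections at angle $\theta$ has eigenvalues $1\pm\cos\theta$, so this is the measure written $\tau(e)\nu$ in \cite{Zhou}. Let
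\[
\lambda_\pm(\theta)=\frac{\alpha+\alpha'}2+i\frac{\beta+\beta'}2\pm\frac12\sqrt{(\alpha'-\alpha)^2-(\beta'-\beta)^2+2i(\alpha'-\alpha)(\beta'-\beta)\cos2\theta}.
\]
These functions parameterize arcs of the hyperbola $(x-\alpha)(x-\alpha')=(y-\beta)(y-\beta')$.

\begin{proposition}[{\cite[Proposition 4.3]{Zhou}}]\label{prop:zhou}
For any joint law with marginals \eqref{eq:two}, the Brown measure of $p+iq$ is the sum of a measure on the four points $\{\alpha,\alpha'\}+i\{\beta,\beta'\}$ and the measure $\half\bigl((\lambda_+)_*\nu+(\lambda_-)_*\nu\bigr)$. The latter does not charge those points.
\end{proposition}

\section{Notation and Outline of Computation}\label{sec:notation}

From now on $t>0$ is fixed, $(p,q)$ is $t$-liberated, neither $p$ nor $q$ is a scalar, and $\mu$ is the Brown measure of $X=p+iq$. Put
\begin{equation}
w(x+iy)=\mu_p(\{x\})+\mu_q(\{y\})-1,\qquad \cF=\{z\in\C:w(z)\ge0\}.
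\end{equation}
The largest atom of each law has mass less than $1$, so $\cF$ is finite.

The map $\E$ applies $\tau$ to each entry of a matrix, $\Tr$ is the unnormalized trace, and $\norm A_2^2=\Tr\E[A^*A]$. We write $E_{jk}$ for matrix units, $A^{jk}$ for the $2\times2$ blocks of a $4\times4$ matrix $A$, and $g^{-*}=(g^*)^{-1}$. Unless we say otherwise, the constant in $\lesssim$ depends only on $t$, $\mu_p$, $\mu_q$ and a compact set in which $z$ varies.

For $z\in\C$ and $\epsilon\ge0$, let
\begin{equation}\label{eq:matrices}
\begin{gathered}
R=\begin{pmatrix}z-p&1&-\epsilon&0\\ \epsilon&0&\bar z-p&1\end{pmatrix},\\
C=\begin{pmatrix}1&0\\-iq_0&0\\0&1\\0&iq_0\end{pmatrix},\quad
D=\begin{pmatrix}0&0\\0&1\\0&0\\-1&0\end{pmatrix},\quad
J=\begin{pmatrix}0&0&0&-1\\0&0&1&0\\0&1&0&0\\-1&0&0&0\end{pmatrix}.
\end{gathered}
\end{equation}
Multiplying out gives
\begin{equation}\label{eq:relations}
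J=CD^*+DC^*,\qquad RJR^*=-2\epsilon,\qquad RR^*\ge1.
\end{equation}
For a scalar matrix $M$, put $P(M)=-(MJ+JM^*)$. Our equation is
\begin{equation}\label{eq:main}
M+\half=\E\bigl[C\,(Re^{tM}C)^{-1}Re^{tM}\bigr].
\end{equation}
It involves the initial pair $(p,q_0)$ but not the Brownian motion. If $p$ and $q_0$ commute, its right side is an ordinary integral against their joint spectral measure.

\begin{definition}\label{def:omega}
An \textbf{admissible solution} at $z$ is a matrix $M\in M_4(\C)$ that satisfies $P(M)>0$, $M_{14}+M_{32}=0$, and \eqref{eq:main} with $\epsilon=0$. Let $\Omega$ be the set of $z\in\C\setminus\cF$ at which an admissible solution exists.
\end{definition}

The computation has three steps:
\begin{enumerate}
\item Show that for $\epsilon>0$, $G(z,\epsilon)$ is an entry of a solution of \eqref{eq:main}.
\item Show that this solution can degenerate as $\epsilon\to0$ only at points of $\cF$, and read off the atoms.
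\item When one spectrum has at least $3$ points, bound $\nabla_zG$ away from $\cF$ uniformly in $\epsilon$, and pass to the limit.
\end{enumerate}

\section{The Regularized Equation}\label{sec:equation}

This section uses only the relations \eqref{eq:relations}, the fact that $J,D$ are scalar, and the fact that $R,C$ have entries in the algebra generated by $p,q_0$. It therefore applies equally to matrices of half the size. Put $C_s=u_sCu_s^*$, so that $J=C_sD^*+DC_s^*$. For a scalar matrix $g$ such that $RgC_s$ is invertible, define
\[
\Pi_s(g)=C_s(RgC_s)^{-1}Rg.
\]
This is an idempotent, and $\Pi_s(g)C_s=C_s$.

\begin{lemma}\label{lem:invertible}
Let $r,s\ge0$ and $g=e^{rM}$. Then $RgC_s$ is invertible if $P(M)\ge0$ and $\epsilon>0$, and also if $P(M)>0$ and $r>0$. Whenever $\Pi=\Pi_s(g)$ is defined,
\begin{equation}\label{eq:PJ}
P(\E\Pi-\half)=-\E[\Pi J\Pi^*].
\end{equation}
\end{lemma}
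\begin{proof}
We have $gJg^*=J-\int_0^re^{xM}P(M)e^{xM^*}dx$. With $T=RgC_s$, either hypothesis and \eqref{eq:relations} give
\[
T(RgD)^*+(RgD)T^*=RgJg^*R^*\le-c
\]
for some $c>0$. Hence $T(RgD)^*$ is invertible. Since the algebra is finite, $T$ is invertible. Next, $(1-\Pi)C_s=0$ implies $(1-\Pi)J(1-\Pi)^*=0$. Expanding this and applying $\E$ gives \eqref{eq:PJ}.
\end{proof}

\begin{proposition}\label{prop:flow}
Let $\epsilon>0$. The only solution of \eqref{eq:main} with $P(M)\ge0$ is
\[
M(z,\epsilon):=\E\,\Pi_t(1)-\half.
\]
With $T_t=RC_t$, it satisfies $P(M)=2\epsilon\,\E[C_t(T_t^*T_t)^{-1}C_t^*]$.
\end{proposition}
\begin{proof}
The formula for $P(M)$ follows from \eqref{eq:PJ} and $RJR^*=-2\epsilon$. In particular $P(M(z,\epsilon))\ge0$.

Let $F(s,g)=\E\,\Pi_s(g)-\half$ and $\Pi=\Pi_s(g)$. The derivative of $F$ with respect to $g$ in the direction $gA$ is
\begin{equation}\label{eq:dg}
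\E[\Pi A(1-\Pi)].
\end{equation}
To differentiate in $s$, write $u_{s+h}=(1+y)u_s$. Then $y$ is free from the entries of $\Pi$. By \eqref{eq:biane}, $\norm y=O(\sqrt h)$, $\tau(y)=O(h)$ and $\tau(y^2)=-h+O(h^2)$. The Neumann series gives
\begin{align*}
\Pi_{s+h}(g)&=(1+y)C_s\bigl(Rg(1+y)C_s\bigr)^{-1}Rg\\
&=\Pi+(1-\Pi)y\Pi-(1-\Pi)y\Pi y\Pi+O(h^{3/2}).
\end{align*}
If $\{x_1,x_2,x_3\}$ is free from $y$, then $\tau(x_1yx_3)=\tau(y)\tau(x_1x_3)$ and
\[
\tau(x_1yx_2yx_3)=\tau(y^2)\tau(x_2)\tau(x_1x_3)+O(|\tau(y)|^2).
\]
Since $(1-\Pi)\Pi=0$, the right derivative in $s$ is
\begin{equation}\label{eq:ds}
\partial_sF=\E[(1-\Pi)F\Pi]=\E[\Pi F(1-\Pi)].
\end{equation}
The second equality holds because $F$ commutes with $\E\Pi$. These derivatives are continuous, so $F$ is $C^1$.

Now take any $M$ with $P(M)\ge0$. By Lemma \ref{lem:invertible}, $m(s)=F(s,e^{(t-s)M})$ is defined on $[0,t]$. By \eqref{eq:dg} and \eqref{eq:ds},
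\[
m'(s)=\E[\Pi\,(m(s)-M)(1-\Pi)],\qquad \Pi=\Pi_s(e^{(t-s)M}).
\]
This is a homogeneous linear equation for $m-M$, so $m(0)=M$ if and only if $m(t)=M$. The first condition is \eqref{eq:main}, and the second is $M=M(z,\epsilon)$.
\end{proof}

Given $M$, a positive matrix $P$, and a matrix $\Pi$ with entries in $L^2(\cA,\tau)$, we write
\begin{equation}\label{eq:Sigma}
g=e^{tM},\qquad \Sigma=\int_0^te^{-sM}Pe^{-sM^*}ds,\qquad Z=P-\E[\Pi\Sigma\Pi^*].
\end{equation}
The next lemma bounds every solution in a basis adapted to $P(M)$. It is here that $t>0$ is essential.

\begin{lemma}\label{lem:apriori}
Let $\epsilon\ge0$, and let $M$ solve \eqref{eq:main} with $P=P(M)>0$. Put $\Pi=\Pi_0(g)$ and $T=RgC$. Then
\begin{equation}\label{eq:Z}
Z=2\epsilon\,\E[C(T^*T)^{-1}C^*]\ge0.
\end{equation}
If $LL^*$ is a positive multiple of $P$, then $\norm{L^{-1}ML}$, $\norm{L^{-1}\Pi L}_2$ and $\norm{L^{-1}g\Pi g^{-1}L}_2$ are bounded by a constant depending only on $t$.
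\end{lemma}
\begin{proof}
We have $g^{-1}Jg^{-*}=J+\Sigma$. Therefore $\Pi(J+\Sigma)\Pi^*=-2\epsilon\,C(T^*T)^{-1}C^*$, and \eqref{eq:Z} follows from \eqref{eq:PJ}.

The bounds use only $Z\ge0$ and $N:=\E\Pi=M+\half$. After conjugating by $L$ and rescaling, we may thus assume $L=P=1$. Then $N\Sigma N^*\le\E[\Pi\Sigma\Pi^*]\le1$ and $\Sigma\ge\int_0^te^{-sN}e^{-sN^*}ds$. For a unit vector $\xi$, the function $f(s)=e^{-sN^*}\xi$ satisfies
\[
\int_0^t|f'(s)|^2ds\le\xi^*N\Sigma N^*\xi\le1.
\]
Hence $|f(s)|\ge1-\sqrt s\ge\half$ for $s\le s_0:=\min(t,\frac14)$. It follows that $\Sigma\ge s_0/4$, and so $\E[\Pi\Pi^*]\le4/s_0$. This bounds $\Pi$ in $L^2$. It then bounds $M$, $g^{\pm1}$ and $g\Pi g^{-1}$ as well.
\end{proof}

\section{Computation of the Atoms}\label{sec:atoms}

In this section $0<\epsilon\le1$, $M=M(z,\epsilon)$, $P=P(M)$ and $\Pi=\Pi_0(e^{tM})$. With $Y=z-X$, we have $T_t^*T_t=\diag(Y^*Y+\epsilon^2,YY^*+\epsilon^2)$ and
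\begin{equation}\label{eq:Tt}
T_t=\begin{pmatrix}Y&-\epsilon\\ \epsilon&Y^*\end{pmatrix},\qquad
T_t^{-1}=\begin{pmatrix}Y^*(YY^*+\epsilon^2)^{-1}&\epsilon(Y^*Y+\epsilon^2)^{-1}\\-\epsilon(YY^*+\epsilon^2)^{-1}&Y(Y^*Y+\epsilon^2)^{-1}\end{pmatrix}.
\end{equation}
The matrix $T_t^{-1}$ occupies rows $1,3$ and columns $2,4$ of $\Pi_t(1)$. Hence
\begin{equation}\label{eq:entries}
M_{12}=G,\qquad M_{14}=-M_{32}=v.
\end{equation}
Let $m_1$ and $d_1^2$ be the mean and variance of $q$ in the state $x\mapsto\epsilon v^{-1}\tau(x(Y^*Y+\epsilon^2)^{-1})$. Define $m_2$ and $d_2^2$ likewise, with $YY^*$ in place of $Y^*Y$. Proposition \ref{prop:flow} gives
\begin{equation}\label{eq:L}
P=2vLL^*,\qquad L=\begin{pmatrix}1&0\\-im_1&d_1\end{pmatrix}\oplus\begin{pmatrix}1&0\\ im_2&d_2\end{pmatrix}.
\end{equation}
Since $q$ is not a scalar and $\epsilon v\le1$, we have $d_j^2\gtrsim\epsilon/v\ge\epsilon^2$. In particular $P>0$. The $(1,2)$ and $(3,2)$ entries of $L^{-1}ML$ are $d_1G$ and $-d_1v$. Together with Lemma \ref{lem:apriori}, this gives
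\begin{equation}\label{eq:dbounds}
d_1,d_2\gtrsim\epsilon,\qquad d_1(|G|+v)\lesssim1.
\end{equation}

We now determine when the variances can become small. Fix $z_0\in\C$ and put
\[
h(z,\epsilon)=(z-z_0)G(z,\epsilon)+\epsilon v(z,\epsilon).
\]
To obtain uniform constants, we allow the pair $(p,q)$ to vary along the sequences below, with $t$, $\mu_p$ and $\mu_q$ fixed.

\begin{lemma}\label{lem:blowup}
Along any sequence with $(z,\epsilon)\to(z_0,0)$ and $\min(d_1,d_2)\to0$, we have $h\to w(z_0)$, and $|z-z_0|v$ is bounded.
\end{lemma}
\begin{proof}
We may pass to subsequences. Replacing $(q,z,z_0)$ by $(-q,\bar z,\bar z_0)$ exchanges $d_1$ and $d_2$ and conjugates $h$. So assume $d_1\to0$ and $m_1\to y_1$. Put $x_1=z_0-iy_1\in\C$ and
\[
\hat p=\frac{z-p-im_1}{d_1},\qquad \hat q=\frac{-i(q_0-m_1)}{d_1},\qquad Q=L^{-1}\Pi L,\qquad Q'=L^{-1}g\Pi g^{-1}L.
\]
The matrices $Q,Q'$ are bounded in $L^2$, and both have expectation $L^{-1}ML+\half$.

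We first record some relations among their entries. The matrix $Q$ has $L^{-1}C$ as a left factor, and $(Q-1)L^{-1}C=0$. The first column of $L^{-1}C$ is $(1,\hat q,0,0)^T$, and the second begins with two zeros. Therefore
\begin{equation}\label{eq:Q}
Q_{22}=\hat qQ_{12},\qquad (Q-1)_{k2}\,\hat q=-(Q-1)_{k1}.
\end{equation}
The matrix $Q'$ has
\[
RL=\begin{pmatrix}d_1\hat p&d_1&-\epsilon&0\\ \epsilon&0&\bar z-p+im_2&d_2\end{pmatrix}
\]
as a right factor, and $RLQ'=RL$. Therefore
\begin{equation}\label{eq:Qprime}
Q'_{22}=1-\hat pQ'_{12}+\frac{\epsilon}{d_1}Q'_{32},\qquad Q'_{k2}\,\hat p=Q'_{k1}-\frac{\epsilon}{d_2}Q'_{k4}.
\end{equation}
By \eqref{eq:dbounds}, the elements $(Q-1)_{k2}\,\hat q$ and $Q'_{k2}\,\hat p$ are all bounded in $L^2$.

Let $e=\chi_{\{x_1\}}(p)$ and $f=\chi_{\{y_1\}}(q_0)$. Then $\hat pe=\xi e$ and $\hat qf=\eta f$, where
\[
\xi=\frac{z-x_1-im_1}{d_1},\qquad \eta=\frac{-i(y_1-m_1)}{d_1},\qquad \xi+\eta=\frac{z-z_0}{d_1}.
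\]
We may assume that each of $\xi,\eta$ is bounded or tends to $\infty$. If $\xi\to\infty$, redefine $e=0$ and $\xi=0$. If $\eta\to\infty$, redefine $f=0$ and $\eta=0$.

For fixed $K$, the projection $\chi=\chi_{[0,K]}(|\hat p|)$ is the spectral projection of $p$ for a disc shrinking to $x_1$. In either case, therefore, $\tau(\chi(1-e))\to0$. For any $x$,
\[
\norm{x(1-e)}_1\le\norm x_2\,\tau(\chi(1-e))^{1/2}+K^{-1}\norm{x\hat p}_2.
\]
Thus $\norm{Q'_{k2}(1-e)}_1\to0$. In the same way, $\norm{(Q-1)_{k2}(1-f)}_1\to0$. Now the first identities in \eqref{eq:Q} and \eqref{eq:Qprime} give
\begin{align*}
\tau(Q_{22})-1&=\tau((Q_{22}-1)f)+o(1)=\eta d_1G-\tau(f)+o(1),\\
\tau(Q'_{22})&=\tau(Q'_{22}e)+o(1)=\tau(e)-\xi d_1G-\epsilon v+o(1).
\end{align*}
Since $\tau(Q_{22})=\tau(Q'_{22})$,
\begin{equation}\label{eq:balance}
(\xi+\eta)d_1G+\epsilon v=\tau(e)+\tau(f)-1+o(1).
\end{equation}

Suppose $e=0$ or $f=0$. Then $d_1G=\tau(Q_{12})=\tau(Q'_{12})\to0$, so the left side of \eqref{eq:balance} is $\epsilon v+o(1)$. The right side has a negative limit because $p$ and $q$ are not scalars. This is impossible.

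Hence $e,f\ne0$, nothing was redefined, and $x_1$ is real. So \eqref{eq:balance} says that $h\to w(z_0)$. Finally, $|z-z_0|v=|\xi+\eta|d_1v$ is bounded.
\end{proof}

\begin{proposition}\label{prop:bounds}
As $(z,\epsilon)\to(z_0,0)$, we have $h\to\max(0,w(z_0))$, and $|z-z_0|v$ stays bounded. For $z$ in a compact subset of $\C\setminus\cF$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:bounds}
v+\norm M+\norm\Pi_2+\norm{P/v}+\norm{(P/v)^{-1}}\lesssim1,\qquad Z/v\gtrsim\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
Along a sequence on which $d_1$ is bounded below, \eqref{eq:dbounds} shows that $G$ and $v$ are bounded, so $h\to0$. With Lemma \ref{lem:blowup}, it follows that $|z-z_0|v$ stays bounded and that the only possible limit points of $h$ are $0$ and $w(z_0)$.

Suppose $w(z_0)\ne0$, and take arbitrarily small disjoint discs around these two values. The function $h$ is continuous, so it maps a sufficiently small half-ball $\{|z-z_0|^2+\epsilon^2<\delta^2,\ \epsilon>0\}$ into just one of the discs. The kernel projection of $z_0-X$ dominates $\chi_{\{\Re z_0\}}(p)\wedge\chi_{\{\Im z_0\}}(q)$, whose trace is at least $\max(0,w(z_0))$. Hence
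\[
h(z_0,\epsilon)=\epsilon v(z_0,\epsilon)\ge\max(0,w(z_0)).
\]
This selects the disc around $\max(0,w(z_0))$ and proves the first assertion.

If $z_0\notin\cF$, then $h\to0\ne w(z_0)$. By Lemma \ref{lem:blowup}, $d_1$ and $d_2$ are bounded below near $(z_0,0)$. By compactness and \eqref{eq:dbounds}, $L$ and $L^{-1}$ are bounded when $z$ lies in a compact subset of $\C\setminus\cF$. Lemma \ref{lem:apriori} and \eqref{eq:L} now give the first bound in \eqref{eq:bounds}. For the second, \eqref{eq:Z} gives $Z\ge2\epsilon\norm T^{-2}\E[CC^*]$, and $\E[CC^*]>0$ because $q_0$ is not a scalar.
\end{proof}

\begin{proposition}\label{prop:atoms}
For every $z_0\in\C$, $\mu(\{z_0\})=\max(0,w(z_0))$.
\end{proposition}
\begin{proof}
Take a small circle around $z_0$ that avoids $\cF$ and has $\mu$-measure $0$. By Green's formula, the integral of $\pi^{-1}\partial_{\bar z}G$ over the enclosed disc is the mean of $(z-z_0)G=h-\epsilon v$ over the circle. By \eqref{eq:bounds}, $\epsilon v\to0$ uniformly on the circle. Let $\epsilon\to0$, then shrink the circle and apply Proposition \ref{prop:bounds}.
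\end{proof}

\section{Computation of the Density}\label{sec:density}

\subsection{The linearized equation}
For $\delta\in\C$ we have $R(z+\delta)=R(z)(1+\gamma)$ with $\gamma=\delta E_{21}+\bar\delta E_{43}$. By \eqref{eq:dg} and Duhamel's formula, the derivative $A$ of $M(z,\epsilon)$ in the direction $\delta$ satisfies
\begin{equation}\label{eq:linear}
A=\E\Bigl[\Pi\Bigl(g^{-1}\gamma g+\int_0^te^{-sM}Ae^{sM}ds\Bigr)(1-\Pi)\Bigr].
\end{equation}
The matrix
\[
V_\epsilon=\begin{pmatrix}1&0\\ p-z&\epsilon\\0&1\\-\epsilon&p-\bar z\end{pmatrix}
\]
satisfies $RV_\epsilon=0$, so $\Pi_0(g)g^{-1}V_\epsilon=0$. We state the basic estimate for \eqref{eq:linear} in a form that also covers weak limits of $\Pi$.

\begin{lemma}\label{lem:stability}
Let $0\le\epsilon\le1$, let $M,P\in M_4(\C)$ with $P>0$, and let $\Pi\in M_4(L^2(\cA,\tau))$. In the notation \eqref{eq:Sigma}, assume
\[
\E\Pi=M+\half,\qquad Z\ge0,\qquad \Pi C=C,\qquad \Pi g^{-1}V_\epsilon=0.
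\]
Let $A,\gamma\in M_4(\C)$ satisfy \eqref{eq:linear}, and put
\[
B=P^{-1}A,\qquad \Theta=\Pi^*B-B(1-\Pi),\qquad \cN^2=\norm\Theta_2^2+\norm{BZ^{1/2}}_2^2.
\]
Then
\begin{gather}
\norm{M^*B+BM}+\norm{C^*BC}_2+\norm{V_\epsilon^*BV_\epsilon}_2\lesssim\cN,\label{eq:lower}\\
\cN^2\lesssim|\Tr(PB^*\gamma)|+\norm\gamma\,\cN.\label{eq:upper}
\end{gather}
Here the constants also depend on an upper bound for $\norm P$, $\norm{P^{-1}}$ and $\norm\Pi_2$.
\end{lemma}
\begin{proof}
The matrices $M$, $g^{\pm1}$, $\Sigma^{\pm1}$ and $Z$ are bounded. We have $\E\Theta=M^*B+BM$. Differentiating $e^{-sM^*}Be^{-sM}$ in $s$ therefore gives
\begin{equation}\label{eq:gBg}
\norm{g^{-*}Bg^{-1}-B}\lesssim\cN.
\end{equation}
Moreover $C^*\Theta C=C^*BC$ and $V_\epsilon^*g^{-*}\Theta g^{-1}V_\epsilon=-V_\epsilon^*g^{-*}Bg^{-1}V_\epsilon$. This proves \eqref{eq:lower}.

Since $M\Sigma+\Sigma M^*=P-g^{-1}Pg^{-*}$, expanding gives
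\begin{equation}\label{eq:dual}
\E[(1-\Pi)\Sigma(1-\Pi)^*]=g^{-1}Pg^{-*}-Z.
\end{equation}
For $0\le s\le t$, put
\begin{gather*}
x_s=P^{1/2}e^{-sM^*}\Pi^*B\Sigma^{1/2},\qquad y_s=P^{1/2}Be^{sM}(1-\Pi)\Sigma^{1/2},\\
k_s=P^{1/2}Be^{sM}Z^{1/2},
\end{gather*}
and let $\gamma'=g^{-1}\gamma g$. The inequality $Z\ge0$, the identity \eqref{eq:dual} and the equation \eqref{eq:linear} give, respectively,
\begin{align*}
\int_0^t\norm{x_s}_2^2\,ds&\le\Tr(\Sigma B^*PB),\\
\int_0^t\bigl(\norm{y_s}_2^2+\norm{k_s}_2^2\bigr)ds&=\Tr(\Sigma B^*PB),\\
\int_0^t\Tr\E[x_s^*y_s]\,ds&=\Tr(\Sigma B^*PB)-\Tr\E[\Sigma B^*\Pi\gamma'(1-\Pi)].
\end{align*}
Hence
\begin{equation}\label{eq:energy}
\int_0^t\bigl(\norm{x_s-y_s}_2^2+\norm{k_s}_2^2\bigr)ds\le2\Re\Tr\E[\Sigma B^*\Pi\gamma'(1-\Pi)].
\end{equation}

By the Cayley--Hamilton theorem for $M$ and $-M^*$, both $x_s-y_s$ and $k_s$ solve a monic linear differential equation of order $8$ with bounded, constant, scalar coefficients. Scalar solutions $\phi$ of such equations satisfy $|\phi(0)|^2\lesssim\int_0^t|\phi|^2$, by compactness of the set of coefficients and normalized initial data. Summing over an orthonormal basis extends this to Hilbert space valued solutions. Since $x_0-y_0=P^{1/2}\Theta\Sigma^{1/2}$ and $k_0=P^{1/2}BZ^{1/2}$, the left side of \eqref{eq:energy} is $\gtrsim\cN^2$.

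On the right side, substitute $B^*\Pi=\Theta^*+(1-\Pi)^*B^*$. By cyclicity of $\Tr\E$ and \eqref{eq:dual}, the trace becomes
\[
\Tr\E[\Sigma\Theta^*\gamma'(1-\Pi)]+\Tr(Pg^{-*}B^*g^{-1}\gamma)-\Tr(ZB^*\gamma').
\]
The outer terms are $O(\norm\gamma\cN)$. By \eqref{eq:gBg}, the middle term is $\Tr(PB^*\gamma)+O(\norm\gamma\cN)$. This proves \eqref{eq:upper}.
\end{proof}

\subsection{A spectrum with at least $3$ points}
\textbf{In this subsection, the spectrum of $p$ or of $q$ has at least $3$ points.} The assumption enters through the next lemma, which reflects the fact that no circle or line contains the spectra of both $p-z$ and $-iq$.

\begin{lemma}\label{lem:circle}
Every $B\in M_4(\C)$ satisfies
\[
\norm{B^{11}}+\norm{B^{22}}\lesssim\norm{C^*BC}_2+\norm{V_0^*BV_0}_2.
\]
If the right side vanishes, then $B$ lies in the span of $J$ and $\Gamma J$, where $\Gamma=\diag(1,1,-1,-1)$.
\end{lemma}
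\begin{proof}
The matrices $C^*BC$ and $V_0^*BV_0$ are the values, at the normal elements $-iq_0$ and $p-z$, of the function
\[
\zeta\mapsto\begin{pmatrix}B_{11}+B_{12}\zeta+B_{21}\bar\zeta+B_{22}|\zeta|^2&B_{13}+(B_{14}+B_{23})\bar\zeta+B_{24}\bar\zeta^2\\ B_{31}+(B_{32}+B_{41})\zeta+B_{42}\zeta^2&B_{33}+B_{34}\bar\zeta+B_{43}\zeta+B_{44}|\zeta|^2\end{pmatrix}.
\]
Suppose both are zero. Then this function vanishes at three points of one line and at two points of a perpendicular line.

Along the first line, a diagonal entry is a polynomial of degree at most $2$ in a real parameter. So it vanishes on that line, and its coefficient of $|\zeta|^2$ is $0$. It is then affine, so it vanishes on the second line too, and hence everywhere. The off-diagonal entries are polynomials of degree at most $2$ in $\bar\zeta$ or $\zeta$ with three roots, so they also vanish. This proves the second assertion.

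In particular, the $L^2$ norms of the diagonal entries of $C^*BC$ and $V_0^*BV_0$ define a norm on the pairs $(B^{11},B^{22})$. This norm depends continuously on $z$, and otherwise only on $\mu_p,\mu_q$. The inequality follows by compactness.
\end{proof}

\begin{proposition}\label{prop:lipschitz}
For $z$ in a compact subset of $\C\setminus\cF$ and $0<\epsilon\le1$, we have $\norm{\nabla_zM^{11}(z,\epsilon)}\lesssim1$. Consequently $\mu$ has a locally bounded density on $\C\setminus\cF$.
\end{proposition}
\begin{proof}
Let $A$ be the derivative of $M$ in a unit direction $\delta$. Apply Lemma \ref{lem:stability} with $\gamma=\delta E_{21}+\bar\delta E_{43}$, $\Pi=\Pi_0(g)$ and $P=P(M)/v$. By \eqref{eq:bounds}, the constants are uniform and $\cN^2\gtrsim\epsilon\norm B^2$. Since $V_\epsilon-V_0=O(\epsilon)$, Lemma \ref{lem:circle} and \eqref{eq:lower} give
\[
\norm{B^{11}}+\norm{B^{22}}\lesssim\cN+\epsilon\norm B\lesssim\cN.
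\]
Both $P$ and $\gamma$ are block diagonal, so $|\Tr(PB^*\gamma)|\lesssim\cN$. Now \eqref{eq:upper} gives $\cN\lesssim1$, and $A^{11}=P^{11}B^{11}$ is bounded. The last assertion follows because $G=M_{12}$.
\end{proof}

Next we identify the limit $\epsilon\to0$ on $\Omega$. Put $S=\C\setminus(\Omega\cup\cF)$.

\begin{proposition}\label{prop:bulk}
The set $\Omega$ is open and bounded. The function $M(z,\epsilon)$ extends real-analytically across $\Omega\times\{0\}$. For $z\in\Omega$, $M(z,0)$ is the only admissible solution, and $v(z,0)>0$. If $z_0\in S$, then $v(z,\epsilon)\to0$ as $(z,\epsilon)\to(z_0,0)$.
\end{proposition}
\begin{proof}
Let $M_0$ be an admissible solution at $z_0\in\Omega$. Put $\Phi(M)=\E\,\Pi_0(e^{tM})-\half$. By Lemma \ref{lem:invertible}, $\Phi$ is analytic in $(M,z,\bar z,\epsilon)$ near $(M_0,z_0,\bar z_0,0)$. Let $\Gamma_0=\diag(1,-1)$, $W=E_{23}+E_{41}$ and $\Gamma_\epsilon'=\Gamma-2\epsilon W$. Then
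\begin{equation}\label{eq:gauge}
\Gamma C=C\Gamma_0,\qquad R\Gamma_\epsilon'=\Gamma_0R,\qquad \Tr(WM)=M_{14}+M_{32}.
\end{equation}

We first find the kernel of $\Phi'(M_0)-1$ at $(z_0,0)$. An element $A$ of it solves \eqref{eq:linear} with $\gamma=0$. Lemma \ref{lem:stability} applies with $P=P(M_0)$ and gives $\cN=0$. By \eqref{eq:lower} and Lemma \ref{lem:circle}, $B$ lies in the span of $J$ and $\Gamma J$, and $M_0^*B+BM_0=0$. Since $M_0^*J+JM_0=-JPJ\ne0$, the kernel has dimension at most $1$.

On the other hand, \eqref{eq:gauge} shows that at $\epsilon=0$ the map $\Phi$ commutes with conjugation by $e^{s\Gamma}$. So the kernel contains $[\Gamma,M_0]$. Moreover,
\[
\Re\Tr(W[\Gamma,M_0])=2\Re\bigl((M_0)_{14}-(M_0)_{32}\bigr)=P_{11}+P_{33}>0.
\]
Thus $\Phi'(M_0)-1$ is injective on the hyperplane $\mathcal H=\{M:\Tr(WM)=0\}$.

Next we find a relation among the $16$ scalar equations in \eqref{eq:main}. By \eqref{eq:gauge} and cyclicity of $\Tr\E$, both $\Tr(\Gamma\Phi(M))$ and $\Tr(\Gamma_\epsilon'g\Phi(M)g^{-1})$ equal $\Tr\Gamma_0=0$. Put $\Lambda_{M,\epsilon}(K)=\Tr((g^{-1}\Gamma_\epsilon'g-\Gamma)K)$. Since $g$ commutes with $M$,
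\begin{equation}\label{eq:noether}
\Lambda_{M,\epsilon}(\Phi(M)-M)=0\qquad(M\in\mathcal H).
\end{equation}
The functional $\Lambda_{M_0,0}$ is not zero. Otherwise $g=e^{tM_0}$ would commute with $\Gamma$. Then $\Sigma=g^{-1}Jg^{-*}-J$ would anticommute with $\Gamma$ and have trace $0$, although $\Sigma>0$.

Choose $K_0$ with $\Lambda_{M_0,0}(K_0)=1$, and consider
\[
\Phi(M)-M-\lambda K_0=0,\qquad (M,\lambda)\in\mathcal H\times\C.
\]
Differentiating \eqref{eq:noether} shows that $\Lambda_{M_0,0}$ annihilates $(\Phi'(M_0)-1)\mathcal H$. So the differential of this system at $(M_0,0)$ is injective, and hence bijective. The implicit function theorem gives a solution $(M,\lambda)$ that is real-analytic in $(z,\epsilon)$ near $(z_0,0)$. By \eqref{eq:noether}, $\lambda=0$ there, and by continuity $P(M)>0$.

For $\epsilon=0$ this solution is admissible, so $\Omega$ is open. For $\epsilon>0$ it equals $M(z,\epsilon)$, by Proposition \ref{prop:flow}. Hence $M_0=\lim_{\epsilon\to0}M(z_0,\epsilon)$, which proves uniqueness. Also $2v(z_0,0)=P(M_0)_{11}>0$. Thus $z_0$ lies in the spectrum of $X$, and $\Omega$ is bounded.

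Finally, let $z_0\notin\cF$, and suppose that $v$ is bounded below along a sequence $(z,\epsilon)\to(z_0,0)$ with $\epsilon>0$. By \eqref{eq:bounds}, a subsequence of $M(z,\epsilon)$ has a limit $M$ with $P(M)>0$. By Lemma \ref{lem:invertible} and \eqref{eq:entries}, this limit is an admissible solution. So $z_0\in\Omega$.
\end{proof}

The following argument requires no regularity of $\partial\Omega$.

\begin{proposition}\label{prop:outside}
We have $\mu(S)=0$.
\end{proposition}
\begin{proof}
By \eqref{eq:bounds} and Proposition \ref{prop:lipschitz}, there is a sequence $\epsilon\to0$ along which $M^{11}(\cdot,\epsilon)$ converges locally uniformly on $\C\setminus\cF$ to a locally Lipschitz function $N$. The density of $\mu$ there is $\pi^{-1}\partial_{\bar z}N_{12}$. We show that $\partial_{\bar z}N=0$ almost everywhere on $S$.

Fix $z\in S$, so that $v\to0$. In \eqref{eq:Tt}, the off-diagonal entries of $T_t^{-1}$ have $L^1$ norm $v$, and $\epsilon\norm{T_t^{-1}}_2=\sqrt{2\epsilon v}$. Hence the off-diagonal blocks of $M=\E[C_tT_t^{-1}R]-\half$ tend to $0$.

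By \eqref{eq:bounds}, along a further subsequence $M$ and $P(M)/v$ converge and $\Pi_0(g)$ converges weakly in $L^2$. Call the limits $M$, $P$ and $\Pi$. They satisfy the hypotheses of Lemma \ref{lem:stability} with $\epsilon=0$; the condition $Z\ge0$ survives by weak lower semicontinuity of the $L^2$ norm. The matrices $M$ and $P$ are block diagonal.

The matrices $T=RgC$ converge in norm to a diagonal matrix. Their inverses are submatrices of $\Pi_0(g)g^{-1}$, so they converge weakly in $L^2$. The weak limit is a two-sided inverse of $\lim T$ in the algebra of affiliated operators, and so it is diagonal. Therefore $\Pi$ is block diagonal, with first block
\[
\Pi_1(z)=c\,(r(z)c)^{-1}r(z),\qquad c=\begin{pmatrix}1\\-iq_0\end{pmatrix},\qquad r(z)=(z-p,\ 1)\,e^{tN(z)}.
\]
Moreover $\E\Pi_1(z)=N(z)+\half$, and $\norm{(r(z)c)^{-1}}_2$ is locally bounded on $S$.

For $z,z'\in S$, we have
\begin{equation}\label{eq:resolvent}
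\Pi_1(z')-\Pi_1(z)=c\,(r(z)c)^{-1}\bigl(r(z')-r(z)\bigr)\bigl(1-\Pi_1(z')\bigr).
\end{equation}
So as $z'\to z$ in $S$, $\Pi_1(z')\to\Pi_1(z)$ in $L^1$. Being bounded in $L^2$, it also converges weakly in $L^2$.

Almost every $z\in S$ is a Lebesgue density point of $S$ at which $N$ is differentiable. Fix such a point and a unit $\delta\in\C$. There are points $z'\to z$ in $S$ with $(z'-z)/|z'-z|\to\delta$. Divide \eqref{eq:resolvent} by $|z'-z|$, apply $\E$ and pass to the limit. The difference quotient of $r$ converges in norm, so
\[
\partial_\delta N=\E\Bigl[\Pi_1\Bigl(\delta e^{-tN}E_{21}e^{tN}+\int_0^te^{-sN}(\partial_\delta N)e^{sN}ds\Bigr)(1-\Pi_1)\Bigr].
\]
The term containing $E_{21}$ cancels in $\partial_{\bar z}=\half(\partial_1+i\partial_i)$. Hence $A=\partial_{\bar z}N\oplus0$ solves \eqref{eq:linear} with $\gamma=0$. Lemmas \ref{lem:stability} and \ref{lem:circle} give $B^{11}=0$, so $\partial_{\bar z}N=P^{11}B^{11}=0$.
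\end{proof}

\begin{proposition}\label{prop:positive}
The density of $\mu$ is positive almost everywhere on $\Omega$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:bulk}, the density is real-analytic on $\Omega$. So it suffices to show that it cannot vanish on a whole component $\Omega'$. Suppose it does. Then $U(\cdot,0)$ is harmonic on $\Omega'$.

Let $\phi(z)=\prod_{\zeta\in\cF}(z-\zeta)^2$, and let $K(z)$ be the holomorphic column with entries $z-X$ and $\epsilon\phi(z)$. Then $2U(z,\epsilon|\phi(z)|)=\tau(\log K^*K)$, and on $\Omega'$,
\[
\partial_{\bar z}\partial_z\tau(\log K^*K)=\tau\Bigl((K^*K)^{-1}(K')^*\bigl(1-K(K^*K)^{-1}K^*\bigr)K'\Bigr)\ge0.
\]
Thus $\epsilon^{-1}\bigl(U(z,\epsilon|\phi(z)|)-U(z,0)\bigr)$ is subharmonic on $\Omega'$. As $\epsilon\to0$, it converges locally uniformly to the positive function $|\phi(z)|v(z,0)$, which is therefore subharmonic.

Every boundary point of $\Omega'$ lies in $S$ or in $\cF$. The function tends to $0$ at points of $S$ by Proposition \ref{prop:bulk}, and at points of $\cF$ by Proposition \ref{prop:bounds}. Since $\Omega'$ is bounded, this contradicts the maximum principle.
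\end{proof}

\subsection{Two spectra with $2$ points}
Now assume \eqref{eq:two}. For $\Im\zeta>0$, the matrices
\begin{equation}\label{eq:small}
R=(\zeta-p',\ 1),\quad C=\begin{pmatrix}1\\-\chi_{\{\beta'\}}(q_0)\end{pmatrix},\quad D=\begin{pmatrix}0\\-i\end{pmatrix},\quad J=\begin{pmatrix}0&i\\-i&0\end{pmatrix}
\end{equation}
satisfy \eqref{eq:relations} with $\epsilon=\Im\zeta$. With these data, let $\widetilde M(\zeta)\in M_2(\C)$ be the unique solution of \eqref{eq:main} with $P(\widetilde M)\ge0$.

\begin{proposition}\label{prop:two}
The measure $\nu$ is absolutely continuous, with
\begin{equation}\label{eq:nu}
\frac{d\nu}{d\theta}=-\frac2\pi\sin\theta\ \Im\widetilde M_{12}(1+\cos\theta+i0).
\end{equation}
If $p$ and $q_0$ are free, then with $f(x)=1+(4ab-2(a+b))x+(a-b)^2x^2$,
\begin{equation}\label{eq:nufree}
\frac{d\nu}{d\theta}=\frac2\pi\cot\theta\,\sqrt{\max(0,-f(\sec^2\theta))}.
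\end{equation}
\end{proposition}
\begin{proof}
Put $K=(\zeta-p'-q')^{-1}$, $k=\tau(K)$, $x=\tau(p'K)$ and $y=\tau(q'K)$. By Proposition \ref{prop:flow},
\[
\widetilde M=\begin{pmatrix}y+\half&k\\-(1-b+y)&-y-\half\end{pmatrix}.
\]
The definition of $K$ gives $x+y=\zeta k-1$, as well as
\[
1-a=(\zeta-1)x-\tau(q'Kp'),\qquad 1-b=(\zeta-1)y-\tau(q'Kp').
\]
Eliminating $x$, $y$ and $\tau(q'Kp')$, we obtain
\begin{equation}\label{eq:quadratic}
-4\det\widetilde M=\zeta(\zeta-2)k^2+2(a+b-1)k+\frac{(a-b)^2}{(\zeta-1)^2}.
\end{equation}
Since $q'$ is not a scalar, $P(\widetilde M)>0$. Lemma \ref{lem:apriori} then bounds $\det\widetilde M$ uniformly in $\zeta$. So $k$ is bounded near every point of $(1,2)$, and Stieltjes inversion gives \eqref{eq:nu}.

In the free case $\widetilde M$ does not depend on $t$. With $\Pi=\Pi_t(1)$, equations \eqref{eq:dg} and \eqref{eq:ds} give
\[
\Tr(\widetilde M\partial_\zeta\widetilde M)=\Tr\E[\widetilde M\Pi E_{21}(1-\Pi)]=\Tr(E_{21}\partial_t\widetilde M)=0.
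\]
As $\Tr\widetilde M=0$, the determinant is constant in $\zeta$. Letting $\zeta\to\infty$ shows that both sides of \eqref{eq:quadratic} equal $1$. At $\zeta=1+\cos\theta$, the resulting quadratic equation for $k$ has leading coefficient $-\sin^2\theta$ and discriminant $4\cos^2\theta\,f(\sec^2\theta)$. Solving it and using \eqref{eq:nu} gives \eqref{eq:nufree}.
\end{proof}

\section{The Brown measure of $X$}\label{sec:main}

We can now give the complete description.

\begin{theorem}\label{thm:main}
Let $p,q_0\in(\cA,\tau)$ be non-scalar Hermitian operators with an arbitrary joint law. Let $(u_s)$ be a free unitary Brownian motion free from $\{p,q_0\}$, let $t>0$, and put $q=u_tq_0u_t^*$. Let
\[
w(x+iy)=\mu_p(\{x\})+\mu_q(\{y\})-1,
\]
and let $\cF$ be the finite set $\{w\ge0\}$. The Brown measure of $X=p+iq$ is
\[
\mu=\sum_{z\in\cF}w(z)\,\delta_z+\mu',
\]
where $\mu'$ has no atoms and is given as follows.
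\begin{enumerate}
\item Suppose the spectrum of $p$ or of $q$ has at least $3$ points. Take $R,C,J$ from \eqref{eq:matrices} with $\epsilon=0$. Let $\Omega$ be the set of $z\notin\cF$ for which some $M\in M_4(\C)$ satisfies
\begin{gather*}
M+\half=\E\bigl[C(Re^{tM}C)^{-1}Re^{tM}\bigr],\\
MJ+JM^*<0,\qquad M_{14}+M_{32}=0.
\end{gather*}
Then $\Omega$ is open and bounded, the solution $M(z)$ is unique and real-analytic on $\Omega$, and
\[
d\mu'(z)=\frac1\pi\,\frac{\partial M_{12}}{\partial\bar z}(z)\,\chi_\Omega(z)\,d^2z.
\]
The density is positive almost everywhere on $\Omega$, so the support of $\mu'$ is $\overline\Omega$. On each compact subset of $\C\setminus\cF$, the density has a bound depending only on that set, $t$, $\mu_p$ and $\mu_q$.
\item Suppose both spectra have $2$ points. Then, in the notation of Subsection \ref{sub:two},
\[
\mu'=\half\bigl((\lambda_+)_*\nu+(\lambda_-)_*\nu\bigr),
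\]
where $\nu$ has the density \eqref{eq:nu}.
\end{enumerate}
These statements apply to every freely independent pair of non-scalar Hermitian operators, with $(p,q_0)$ taken to be that pair and any $t>0$. For such a pair, the density in case (2) is \eqref{eq:nufree}.
\end{theorem}
\begin{proof}
Proposition \ref{prop:atoms} gives the atoms. In case (1), Proposition \ref{prop:bulk} gives the assertions about $\Omega$ and $M(z)$. Together with \eqref{eq:entries}, it also gives the formula for $\mu$ on $\Omega$. By Proposition \ref{prop:outside}, there is no mass outside $\Omega\cup\cF$. Positivity is Proposition \ref{prop:positive}, and the bound is Proposition \ref{prop:lipschitz}. Case (2) follows from Propositions \ref{prop:zhou} and \ref{prop:two}. Finally, if $p$ and $q_0$ are free, then $(p,q)$ has the same joint law as $(p,q_0)$.
\end{proof}

Case (2) for a free pair is \cite[Theorem 6.1]{Zhou}. The hypothesis $t>0$ cannot be dropped, since every compactly supported probability measure on $\C$ is the Brown measure of $p+iq_0$ for some commuting pair.

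The first consequence is that concentration on a curve is peculiar to $2$ atoms.

\begin{corollary}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
\item $\mu'\ne0$, and $\mu$ is singular with respect to area if and only if both spectra have $2$ points.
\item If $\mu_p(\{x\})+\mu_q(\{y\})<1$ for all real $x,y$, then $\mu$ has a bounded density.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Two points with $w>0$ must share a coordinate, since the two laws have total mass $2$. So all atoms of $\mu$ lie on one vertical or one horizontal line, say $\Re z=x$. Their total mass is then at most $\mu_p(\{x\})<1$. Thus $\mu'\ne0$, and the rest follows from the two cases of the theorem.

(2) Here $\cF$ is empty. A law with $2$ atoms has one of mass at least $\half$, so we are in case (1) of the theorem. Apply the bound there to the compact set $\overline\Omega$.
\end{proof}

The Brown measure is not a continuous function of the joint law in general. Because our bounds do not depend on the initial joint law, it is continuous along the liberation process at positive times, including $s=\infty$.

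\begin{corollary}
Let $p,q_0,(u_s)$ be as in Theorem \ref{thm:main}. Let $\mu^{(s)}$ be the Brown measure of $p+iu_sq_0u_s^*$, and let $\mu^{(\infty)}$ be the Brown measure for a free pair with the same marginals. Then $s\mapsto\mu^{(s)}$ is weakly continuous on $(0,\infty]$.
\end{corollary}
\begin{proof}
Fix $t>0$. For $s\in[t,\infty]$, the pair at time $s$ is $t$-liberated, and its joint law depends continuously on $s$. So the corresponding function $U_s(z,\epsilon)$ is continuous in $s$ for $\epsilon>0$. For $z\notin\cF$, the bound on $v=\partial_\epsilon U$ in \eqref{eq:bounds} gives
\[
0\le U_s(z,\epsilon)-U_s(z,0)\lesssim\epsilon
\]
uniformly in $s\in[t,\infty]$. Hence $U_s(z,0)$ is continuous in $s$. Logarithmic potentials of probability measures on a fixed disc are bounded in $L^2_{\rm loc}$, so $s\mapsto U_s(\cdot,0)$ is continuous in $L^1_{\rm loc}$. Taking Laplacians proves the claim.
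\end{proof}

\end{document}
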